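# Walk faster than bisection: Exact sampling of graph walks in masked diffusion with sublogarithmically many calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many denoiser calls a masked diffusion model (MDM) needs to generate a random walk on a hidden graph. Bansal et al. proved that, with exact conditional marginals, bisection samples an order-$k$ walk of length $L$ exactly in $O(k\log(L/k))$ calls. We improve this bound on their main benchmark, the lazy walk on an undirected graph. On every such graph with $n$ vertices, and for every $L$, our sampler is exact and makes $O(\sqrt{\log n\log\log n})$ calls in expectation. It needs no mixing assumption and no training. It probes the denoiser on contexts that it later discards, and every probe is counted. For graphs of size polynomial in $L$, the cost falls from $O(\log L)$ to $O(\sqrt{\log L\log\log L})$, and we prove that $\Omega(\sqrt{\log L})$ calls are necessary. We also show that no such improvement exists for general walks: for $k\le L^{1/5}$, every sampler needs $\Omega(k\log L)$ calls on some order-$k$ walk with $2L$ vertices.

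## 1 Introduction

One call to an MDM denoiser takes a partially revealed sequence and returns a marginal for every masked position. The cost of generation is the number of calls, also known as function evaluations (NFEs). Bansal, Cho, Kumar, Sanghavi and Sarkar [1] proposed random walks on hidden graphs as a test bed for this cost. Their main guarantee [1, Lemma 4] is that recursively revealing middle blocks samples an order-$k$ walk exactly in $O(k\log(L/k))$ calls.

Later work shows that the logarithm is hard to avoid for samplers that keep every token they reveal. Wen, Liang, Lu and Lin [2] prove that deterministic rules of this kind need $\lceil\log_2(L+1)\rceil$ rounds to sample a correlated symmetric two-state chain exactly. They reach $\log_2\log_2L+O(1)$ rounds for a fixed mixing binary chain by accepting a constant KL error. Tsui, Gu and Liu [3] identify the optimal exact schedule length with treedepth, which is logarithmic for a chain.

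A sampler can also *probe* the denoiser, by submitting a context only to read the answer [4, 5, 6]. The bounds in those works concern broader classes of targets and are polynomial in $L$. This leaves a basic question.

*When every call is counted, can any exact sampler beat bisection on graph walks?*

The answer depends on whether the graph is undirected. On an undirected graph, a window of about $\sqrt t$ positions determines $t$-step transition probabilities to high accuracy. One call therefore has room for many more probes than bisection makes. We design a recursion that converts this room into fewer calls on every graph, including graphs with traps and bottlenecks.

**Contributions.**

**1. An exact sampler below the logarithmic barrier.** Lazy walks on $n$ vertices can be sampled exactly with $O(\min\{\log L,\sqrt{\log n\log\log n}\})$ expected calls (Theorem 1). The same bound holds for bridges whose endpoints have inverse-polynomial probability.

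**2. A nearly matching lower bound.** Every sampler with total variation (TV) error at most $1/2$ needs $\Omega(\min\{\log L,\sqrt{\log(n/L)}\})$ calls (Theorem 2). For $L\le n^{0.99}$, this determines the optimal cost up to a factor $\sqrt{\log\log n}$.

**3. Optimality of bisection for general walks.** For $k\le L^{1/5}$, the bound of [1] is optimal among all samplers, including those that probe or remask (Theorem 3). The case $k=1$ shows that Theorem 1 fails on directed graphs.

## 2 Preliminaries on graph walks and denoiser calls

An order-$k$ walk on a vertex set $V$, $|V|=n$, has law
$$\nu(x_{1:L})=\rho_k(x_{1:k})\prod_{t=k}^{L-1}P_k(x_{t+1}\mid x_{t-k+1:t}).$$
A *bridge* is this law conditioned on its endpoints $x_1,x_L$. A context $x_U$, with $U\subseteq[L]$, is *feasible* if it has positive probability under the target $\nu$. We use the assumption of [1].

**Assumption 1 (Perfect conditional marginals).** A call on a feasible context $x_U$ returns $\nu(X_i=\cdot\mid X_U=x_U)$ for all $i\notin U$.

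A *sampler* is a randomized algorithm that knows $V,L,k$ and any prescribed endpoints, and accesses $\nu$ through calls. Arithmetic between calls is exact and is not charged. Our sampler submits only feasible contexts. In the lower bounds, an infeasible context receives the answer $\bot$.

The *lazy walk* on an undirected graph has $k=1$, an arbitrary initial law, and $P(u,v)=1/(\deg u+1)$ when $v$ equals or is adjacent to $u$. Put $S(u,v)=\sqrt{P(u,v)P(v,u)}$. This matrix is symmetric and diagonally similar to $P$. Hence its spectrum lies in $[-1,1]$, and
$$P^t(u,v)/\sqrt n\le S^t(u,v)\le1.$$
Because of the self-loops, $S^t(u,v)>0$ exactly when $\operatorname{dist}(u,v)\le t$.

Given a feasible context, the masked gaps are independent. In a gap of $t$ steps from $a$ to $b$, the marginal after $i$ steps is
$$w\longmapsto S^i(a,w)\,S^{t-i}(w,b)\,/\,S^t(a,b).\tag{1}$$
Bisection samples the midpoints of all gaps in each call. It fills gaps of at most $\ell$ steps exactly in $\lceil\log_2\ell\rceil$ calls.

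## 3 A sampler that beats bisection

**Theorem 1 (Exact sampling in sublogarithmically many calls).** Let Assumption 1 hold, and let $n,L\ge3$. There is a sampler for the lazy walk on an unknown undirected graph with $n$ vertices whose output law is exactly $\nu$, and whose expected number of calls is
$$O\Big(\min\Big\{\log L,\ \sqrt{\log n\log\log n}\Big\}\Big).$$
For a bridge, given $\eta\in(0,1/3]$ with $P^{L-1}(x_1,x_L)\ge\eta$, the same holds with $\log\log(1/\eta)$ added to the second term of the minimum.

Endpoints taken from a held-out walk, as in [1], satisfy this condition with $\eta=n^{-C}$ except with probability $n^{1-C}$. The rest of this section presents the ingredients. The lemmas are proved in Appendix B. The theorem is proved in Appendix C, which also extends it to weighted graphs.

### 3.1 Long-range probabilities from short windows

To *read $v$ at radius $\rho\ge1$* is to reveal $v$ at three positions $t$, $t+2\rho$ and $t+4\rho+1$ of a feasible context, leaving the other positions between them masked.

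**Lemma 1 (Reading a vertex).** Reading $v$ at radius $\rho$ determines $S^i(v,\cdot)$ exactly for $i\le\rho$. For every $t\ge1$, it determines each entry of $S^t(v,\cdot)$ to within $2e^{-\rho^2/(2t)}$. Moreover, $S^t(v,w)\le2e^{-\rho^2/(2t)}$ if $\operatorname{dist}(v,w)>\rho$.

We first sample the *coarse chain*, which is the walk at positions $1,1+\ell,1+2\ell,\dots,L$. It has $M=\lceil(L-1)/\ell\rceil$ steps. By Lemma 1, each coarse step takes only about $\sqrt\ell$ positions to probe. Bisection then fills the gaps.

### 3.2 Splitting a bridge by hops

A *task* $T$ is an interval of $m=|T|$ coarse steps with feasible endpoint values $a,b$. Solving it means sampling the coarse bridge $\bar X_0=a,\dots,\bar X_m=b$.

Fix integers $s\ge4$ and $A\ge1$, and put $K_*=A^3s^6$. For $m\ge2$, set $J=\min\{s,m\}$ and take the grid $t_j=\lfloor jm/J\rfloor$, $0\le j\le J$. Write $Y_j=\bar X_{t_j}$, and let $\mu_j$ be its law in the task.

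We would like to read a pool of proposals from the $\mu_j$ in advance, and then choose $Y_1,Y_2,\dots$ from the pool by rejection sampling. This fails when the current point makes the next one much more predictable than its marginal suggests. A *hop* skips such predictable stretches.

Suppose the current point is $Y_i=u$, with $i<J$. Let $\Pr_u$ and $\mathbb E_u$ refer to the task's bridge conditioned on this event, and put $p_j(v)=\Pr_u(Y_j=v)$. Draw $K$ uniformly from $(0,K_*]$. Set $y_i=0$, and $y_j(v)=K\mu_j(v)/p_j(v)$ for $j>i$ and $p_j(v)>0$. Abbreviating $y_j=y_j(Y_j)$, define for $i<j<J$
$$d_j=y_j-y_{j-1},\qquad Z_j=\mathbb E_u\big[(1+d_j)_+\mid Y_j\big],\qquad c_j=\frac{(1+d_j)_+\,e^{-d_j}}{Z_j},\tag{2}$$
and put $c_J=0$. Here $K$ is held fixed, so $c_j$ is a function of $(Y_{j-1},Y_j)$.

Follow the chain, surviving step $j$ with probability $c_j$. Let $\tau$ be the first step that is not survived. The *outcome* of the hop is $(\tau,Y_{\tau-1},Y_\tau)$.

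**Lemma 2 (Law of a hop).** Fix $K$. For $i<j<J$ we have $\mathbb E_u[d_j\mid Y_j]\ge0$, $Z_j\ge1$ and $c_j\in[0,1]$. For $i\le j<J$,
$$\Pr\nolimits_u(\tau>j,\ Y_j=v)=p_j(v)e^{-y_j(v)}.\tag{3}$$
The outcome equals $(j,v',v)$, where $j>i$, with probability
$$\sigma(j,v',v)=\Pr\nolimits_u(Y_{j-1}=v',Y_j=v)\,e^{-y_{j-1}(v')}\,\big(1-c_j(v',v)\big),\tag{4}$$
and $\sum_{v'}\sigma(j,v',v)\le K_*\mu_j(v)$.

Set $\sigma=0$ for $j\le i$. The outcome $(j,v',v)$ leaves two pieces to fill. The *short piece* is the single grid step from $v'$ to $v$. The *long piece* runs from $Y_i=u$ to $Y_{j-1}=v'$, and is absent if $j=i+1$. A path on the long piece has *weight* $c_{i+1}\cdots c_{j-1}$.

**Algorithm 1 (Hop-and-split on a task $T$).**

1. If $|T|=1$, return its endpoints. Otherwise set $(i,u)=(0,a)$.
2. While $i<J$, perform a hop:
   - Draw a fresh $K$.
   - Draw proposals $(j,v)$, with $j$ uniform in $\{1,\dots,J\}$ and $v\sim\mu_j$, until one passes the following test. The test returns each $v'$ with probability $\sigma(j,v',v)/(K_*\mu_j(v))$, and otherwise rejects.
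   - Record the two pieces and set $(i,u)=(j,v)$.
3. Solve each short piece recursively.
4. For each long piece, solve independent copies recursively. Accept each copy with probability equal to its weight, and keep the first accepted one.
5. Return the concatenated path.

**Lemma 3 (Exactness).** Algorithm 1 terminates almost surely and returns an exact sample of the task's bridge. Each proposal passes with probability $1/(JK_*)$. Given a hop's $K$ and outcome, each copy of its long piece is accepted with probability $e^{-y_{\tau-1}}$.

### 3.3 Running the recursion in parallel

Proposals do not depend on earlier hops, so they can all be read together. We also run copies together, before knowing which will be accepted.

The *children* of a task are its short pieces, together with the first $\lceil Ae^{y_{\tau-1}}\rceil$ copies of each long piece that has $y_{\tau-1}\le A$. We measure progress by
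$$\Phi(T)=|T|\sum_{0<t<|T|}\ \sum_{w\in V}\sqrt{\Pr(\bar X_t=w)},$$
where the probability refers to the bridge of $T$.

**Lemma 4 (Fast progress, slow growth).** For every task $T$, with sums over its children $T'$,
$$\text{(i)}\quad\mathbb E\sum_{T'}\Phi(T')\le\frac3s\,\Phi(T),\qquad\qquad\text{(ii)}\quad\mathbb E\sum_{T'}|T'|\le200A^4\,|T|.$$

Short pieces make progress because they are short. Long pieces make progress because their endpoints are strongly dependent, which forces the endpoints to be informative about every point between them.

With $A=\Theta(\log n)$ and $L\le n^{O(1)}$, part (i) ends the recursion after $R=O(\log n/\log s)$ generations. By part (ii), the total overhead is $s^{O(1)}A^{O(R)}$. It fits into $O(1)$ calls per generation once $\sqrt\ell$ exceeds it by a polylogarithmic factor. The total cost is then $O(R+\log\ell)$, and the choice $\log s=\sqrt{\log n\log\log n}$ gives Theorem 1.

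## 4 Understanding the limits via graph structure

### 4.1 Diamond graphs: the square root is necessary

**Definition 1.** Fix integers $b_1,\dots,b_h$. The graph $D_0$ is an edge between two poles. The graph $D_j$ joins two poles by $b_j$ parallel *branches* of level $j$. Each branch consists of two copies of $D_{j-1}$, its *halves*, glued in series at its *midpoint*.

**Theorem 2.** There is $c>0$ such that the following holds for $2\le L\le n$. Suppose a sampler has TV error at most $1/2$ for every lazy walk on an undirected graph with $n$ vertices. Then on some such walk its expected number of calls is at least $c\min\{\log L,\sqrt{\log(n/L)}\}-1$.

When the labels are random, a sampler rarely finds two vertices of the same unexplored branch in one call. Crossing $D_h$ then takes about one call per level. A typical walk makes too many crossings for the sampler to concentrate its probes on each of them. The proof is in Appendix D.

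### 4.2 Hidden ties: bisection is optimal for general walks

**Definition 2.** Put $w=\lceil k/2\rceil$ and $h=\lfloor\frac1{50}\log_2L\rfloor$. Fix $\lfloor L/(w2^h)\rfloor$ disjoint *segments* of $[L]$, each made of $2^h-1$ consecutive *blocks* of $w$ positions. In each segment, independently:

- choose a uniformly random nonempty interval of blocks;
- choose two independent uniform positions in each of these blocks, and let $H$ be the set of chosen positions;
- choose independent uniform bits $z_i$ for $i\in H$.

These hidden choices define a law on bit strings. Each segment has a fair bit $\beta$, and position $i\in H$ carries $\beta\oplus z_i$. All other positions carry independent fair bits.

Consecutive elements of $H$ are at most $2w-1\le k$ apart. With tokens (position, bit), each such law is therefore a time-homogeneous order-$k$ walk on $2L$ vertices.

**Theorem 3.** Let $L$ be large and $1\le k\le L^{1/5}$. Suppose that, for every order-$k$ walk on $2L$ vertices, a sampler outputs a sequence in the support with probability at least $1/2$. Then on some such walk it makes $\Omega(k\log L)$ calls in expectation.

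A call that reveals two positions of an undiscovered tie risks being infeasible. With many segments, the sampler can take this risk in only a few of them. The proof is in Appendix E.

## 5 Conclusion and future directions

Bisection is optimal for general order-$k$ walks with $k\le L^{1/5}$. On undirected graphs of polynomial size, the optimal number of calls is almost quadratically smaller.

A factor $\sqrt{\log\log n}$ remains between Theorems 1 and 2. It comes from the copies in Algorithm 1. Our results are asymptotic and the constants are large. Like the guarantee of [1], they assume exact marginals, and we make no claim about trained networks. Finding a version of Lemma 1 that tolerates estimation error is a natural next step.

## References

[1] V. Bansal, C. Cho, S. Kumar, S. Sanghavi, P. Sarkar. Walk fast but be careful: Understanding parallel sampling in masked diffusion. arXiv:2606.22976, 2026.

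[2] C. Wen, W. Liang, J. Lu, Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.

[3] T. Y. Tsui, J. Gu, L. Liu. The lattice of transition laws. arXiv:2610.11216, 2026.

[4] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. arXiv:2408.09442, 2024.

[5] N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

[6] R. Kawata, S. Hayakawa, T. Suzuki. Counterfactual probing for parallel unmasking with hidden forest structure. arXiv:2609.37841, 2026.

[7] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 1985.

[8] S. Sachdeva, N. Vishnoi. Approximation theory and the design of fast algorithms. arXiv:1309.4882, 2013.

[9] S. Apers, A. Sarlette. Quantum fast-forwarding: Markov chains and graph property testing. arXiv:1804.02321, 2018.

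[10] D. Griffeath. A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1975.

[11] J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Walking randomly, massively, and efficiently. arXiv:1907.05391, 2019.

[12] N. Nisan, S. Rudich, M. Saks. Products and help bits in decision trees. *SIAM J. Comput.*, 1999.

---

**Appendix organization.** Appendix A discusses related work. Appendix B proves Lemmas 1–4. Appendices C, D and E prove Theorems 1, 2 and 3.

## A Related work

**Probing and speculation.** Anari et al. [4, 5] sample arbitrary distributions in sublinearly many rounds, with many calls per round. Speculative rejection sampling with proposals built from the oracle's own marginals appears in [5]. Kawata et al. [6] pack many probes into one call to discover a hidden forest. We use both ideas.

**Fast-forwarding.** The polynomial approximation in Lemma 1 is classical [7, 8]. It underlies the Varopoulos–Carne bound and quantum fast-forwarding [9]. We use it to shorten denoiser windows.

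**Couplings and parallel walks.** Maximal coupling [10] leaves uncoupled the excess of one marginal over another. Our hop is a smoothed variant, in which $p_je^{-K\mu_j/p_j}$ replaces $(p_j-K\mu_j)_+$. The smoothing and the random choice of $K$ give Lemma 4(ii). In the massively parallel model, stitching generates walks in logarithmically many rounds [11].

**Lower bounds.** Diamond graphs are standard examples in metric embedding and statistical physics. Appendix E adapts the usual halving argument for the treedepth of a path (compare [2, 3]). It combines this with a direct-product argument for decision trees in the style of [12].

## B Deferred proofs from Section 3

### B.1 Proof of Lemma 1

Write $f_i=S^i(v,\cdot)$. By (1) and symmetry, the two windows return
$$\gamma_i(w)=\frac{f_i(w)f_{2\rho-i}(w)}{f_{2\rho}(v)},\qquad\gamma'_i(w)=\frac{f_i(w)f_{2\rho+1-i}(w)}{f_{2\rho+1}(v)}.$$
Whenever $\gamma_i(w)>0$,
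$$\frac{\gamma'_{i+1}(w)}{\gamma_i(w)}=\kappa\,\frac{f_{i+1}(w)}{f_i(w)},\qquad\text{where }\kappa=\frac{f_{2\rho}(v)}{f_{2\rho+1}(v)}.\tag{5}$$

The support of $\gamma_1$ has size $\deg v+1=1/f_1(v)$. So (5) with $i=0$ and $w=v$ gives $\kappa$. Iterating (5) at $w=v$ gives $f_{2\rho}(v)$, and then $f_\rho(w)=\sqrt{\gamma_\rho(w)f_{2\rho}(v)}$. For $i=\rho-1,\dots,0$, either $\gamma_i(w)=0$ and so $f_i(w)=0$, or (5) gives $f_i(w)$ from $f_{i+1}(w)$.

For all positive integers $t,\rho$, there is an explicit polynomial $q$ of degree at most $\rho$ with $|q(x)-x^t|\le2e^{-\rho^2/(2t)}$ on $[-1,1]$ [7, 8]. Since $S$ is symmetric, the same bound holds for every entry of $q(S)-S^t$. The row $q(S)(v,\cdot)$ is a linear combination of $f_0,\dots,f_\rho$, and it vanishes beyond distance $\rho$. ∎

### B.2 Proof of Lemma 2

Let $Q(v',v)=\Pr(Y_j=v\mid Y_{j-1}=v')$. For $j\ge i+2$,
$$\mathbb E_u[y_{j-1}\mid Y_j=v]=\sum_{v':\,p_{j-1}(v')>0}\frac{p_{j-1}(v')Q(v',v)}{p_j(v)}\cdot\frac{K\mu_{j-1}(v')}{p_{j-1}(v')}\le y_j(v).$$
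For $j=i+1$ the inequality holds because $y_i=0$. Thus $\mathbb E_u[d_j\mid Y_j]\ge0$ and $Z_j\ge1$. Since $(1+d)_+\le e^d$, we get $c_j\in[0,1]$.

Equation (3) is trivial for $j=i$. If it holds for $j-1$, the Markov property gives (4). For $j<J$ it also gives
$$\Pr\nolimits_u(\tau>j,Y_j=v)=p_j(v)\,\mathbb E_u[e^{-y_{j-1}}c_j\mid Y_j=v]=p_j(v)e^{-y_j(v)},$$
where the last step is (2). This proves (3) and (4) by induction.

For $j<J$, (3) yields $\sum_{v'}\sigma(j,v',v)\le p_j(v)(1-e^{-y_j(v)})\le K\mu_j(v)$. For $j=J$, use $\mu_J(b)=1$ and $K_*\ge1$. ∎

### B.3 Proof of Lemma 3

By Lemma 2 the test is well defined. One proposal produces $(j,v',v)$ with probability $\sigma(j,v',v)/(JK_*)$. So it passes with probability $1/(JK_*)$, and the first proposal that passes has law $\sigma$.

Fix $K$. The probability of following a given coarse path from $(i,u)$ and having $\tau=j$ is the path's probability times $(c_{i+1}\cdots c_{j-1})(1-c_j)$. Given the outcome, the last factor is constant, and the first depends only on the long piece.

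Hence the long piece, the short piece and the future are conditionally independent. The last two are ordinary bridges. The long piece is an ordinary bridge tilted by its weight, and by (3) the mean weight is $e^{-y_{j-1}(v')}>0$. Step 4 is rejection sampling for this tilted law. All pieces are shorter than $T$, so induction on $|T|$ completes the proof. ∎

### B.4 Proof of Lemma 4(i)

Let $m=|T|\ge2$. Fix an interior time $t$ and a vertex $w$ with $\mu=\Pr(\bar X_t=w)>0$. Pairs with $\mu=0$ contribute nothing to any child. The pair $(t,w)$ contributes $m\sqrt\mu$ to $\Phi(T)$, and we bound its expected contribution to the children.

For grid indices with $t_i<t<t_j$, write $\theta(u,v)=\Pr(Y_i=u,Y_j=v)$. Write $\mu^{u,v}$ for the probability of $\bar X_t=w$ given these two values.

*Short pieces.* At most one grid step has $t$ in its interior. If one does, then $J=s$ and its length is at most $2m/s$. It is a short piece with endpoints $u,v$ with probability at most $\theta(u,v)$. By Jensen's inequality, its contribution is at most
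$$\frac{2m}s\sum_{u,v}\theta(u,v)\sqrt{\mu^{u,v}}\le\frac{2m}s\sqrt\mu.$$

*Long pieces.* Fix $i<j<J$ with $t_i<t<t_j$. A hop starts at $(i,u)$ with probability at most $\mu_i(u)$. Given this and $K$, its long piece ends at $(j,v)$ with probability at most $p_j(v)e^{-y_j(v)}$, by (3). It then produces at most $2Ae^{y_j(v)}\mathbf 1\{y_j(v)\le A\}$ children. So the expected number of these children is at most
$$2A\,\theta(u,v)\Pr\Big(K\le\frac{A\,\theta(u,v)}{\mu_i(u)\mu_j(v)}\Big)\le2A\,\theta(u,v)\sqrt{\frac{A\,\theta(u,v)}{K_*\,\mu_i(u)\mu_j(v)}},$$
where we used $\min\{1,x\}\le\sqrt x$.

Let $\alpha$ and $\beta$ be the laws of $Y_i$ and $Y_j$ given $\bar X_t=w$. The Markov property gives $\mu^{u,v}=\mu\,\alpha(u)\beta(v)/\theta(u,v)$. Since $K_*=A^3s^6$, the contribution of the index pair $(i,j)$ is at most
$$\frac{2m\sqrt\mu}{s^3}\sum_{u,v}\theta(u,v)\sqrt{\frac{\alpha(u)}{\mu_i(u)}}\sqrt{\frac{\beta(v)}{\mu_j(v)}}\le\frac{2m\sqrt\mu}{s^3}.$$
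The last step is Cauchy–Schwarz, because $\theta$ has marginals $\mu_i$ and $\mu_j$.

There are at most $s^2/2$ index pairs, so long pieces contribute at most $m\sqrt\mu/s$. Summing over $(t,w)$ proves (i). ∎

### B.5 Proof of Lemma 4(ii)

Fix the start $(i,u)$ of a hop and its value $K$. Put $\psi_j=e^{-y_j/A}$ for $i\le j<J$, and $\psi_J=0$. We claim that for $i<j\le J$,
$$\mathbb E_u\big[\mathbf 1\{y_{j-1}\le A\}(1-c_j)\big]\le45A^2\,\mathbb E_u[\psi_{j-1}-\psi_j].\tag{6}$$
For $j=J$ this follows from $\mathbf 1\{y_{J-1}\le A\}\le e\,\psi_{J-1}$.

For $j<J$, condition on $Y_j$ and write $d=d_j$, so that $\mathbb Ed\ge0$. With $g(x)=e^x-1-x\ge0$, the conditional mean of $\psi_{j-1}-\psi_j$ is
$$\Delta=e^{-y_j/A}\big(\mathbb E\,g(d/A)+\mathbb E\,d/A\big).$$

*Case $y_j\le2A$.* Let $\chi(x)=\min\{x^2,|x|\}$. We have $1-(1+d)_+e^{-d}\le\chi(d)$ and
$$Z_j-1=\mathbb Ed+\mathbb E(-1-d)_+\le\mathbb Ed+\mathbb E\chi(d).$$
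Therefore $\mathbb E[1-c_j]\le2\,\mathbb E\chi(d)+\mathbb Ed$. Also $g(x)\ge\chi(x)/3$ and $\chi(d/A)\ge\chi(d)/A^2$. It follows that $\mathbb E[1-c_j]\le6e^2A^2\Delta\le45A^2\Delta$.

*Case $y_j>2A$.* On the event $y_{j-1}\le A$ we have $d/A\ge1$, so $g(d/A)\ge e^{d/A}/4$. On this event, $e^{-y_j/A}g(d/A)\ge e^{-y_{j-1}/A}/4\ge1/(4e)$. Its conditional probability is thus at most $4e\Delta$. This proves (6).

By (3), the mean number of grid steps in the hop is
$$F(K):=\mathbb E_u[\tau-i]=\sum_{j=i}^{J-1}\mathbb E_ue^{-y_j}.$$
By (4), (6) and summation by parts, the expected total number of grid steps in the children from its long piece is at most
$$2A\sum_{j=i+2}^J(j-1-i)\,\mathbb E_u\big[\mathbf 1\{y_{j-1}\le A\}(1-c_j)\big]\le90A^3\sum_{j=i+1}^{J-1}\mathbb E_u\psi_j\le90A^3F(K/A).$$

The density of $K/A$ is at most $A$ times that of $K$, so $\mathbb EF(K/A)\le A\,\mathbb EF(K)$. The values of $\tau-i$ over all hops sum to $J$, and each grid step has length at most $2|T|/J$. Hence children from long pieces have expected total length at most $180A^4|T|$. Short pieces add at most $|T|$. ∎

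## C Proof of Theorem 1

### C.1 Reductions and parameters

Bisection gives the bound $O(\log L)$, so it suffices to prove the other bound.

For unconditional generation, draw $x_1$ and then $x_L$ with two calls. The second call gives $\eta=P^{L-1}(x_1,x_L)/3$. Since $\mathbb E\log(1/\eta)\le\log(3n)$, Jensen's inequality gives $\mathbb E\log\log(1/\eta)\le\log\log(3n)$. It remains to treat bridges.

If $L\ge10n^2$, two calls suffice. With only the endpoints revealed, the support of the middle marginal is their connected component. A second call reads every vertex of the component at radius $n$, with gaps of $n$ steps between readings. This determines $S$ on the component, and hence the bridge law.

Now assume $L<10n^2$. We may also assume that $n$ is large, since otherwise bisection costs $O(1)$. Set
$$A=\lceil20\log n\rceil,\qquad s=\big\lceil e^{\sqrt{\log n\log\log n}}\big\rceil,\qquad R=\Big\lceil\frac A{\log(s/3)}\Big\rceil,\qquad N=AsK_*.$$
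Then $R=O(\sqrt{\log n/\log\log n})$ and $s=n^{o(1)}$. Both $N$ and $(200A^4)^R$ are $s^{O(1)}$. For absolute constants $C_1,C_2$ chosen below, set
$$\delta=\frac{\eta e^{-AR}}{3\sqrt n},\qquad\varepsilon=\delta^{C_1},\qquad\ell=\big\lceil s^{C_2}\log(2/\varepsilon)\big\rceil,\qquad r=\big\lceil\sqrt{2\ell\log(2/\varepsilon)}\big\rceil.$$
Note that $\log\ell=O(\log s+\log\log(1/\eta))$, which is within the claimed bound. If $L\le\ell$, use bisection. Otherwise
$$Mr\le6Ls^{-C_2/2}.\tag{7}$$

By Lemma 1, reading $v$ at radius $mr$ gives $S^t(v,\cdot)$ to within $\varepsilon$ for all $t\le m\ell$. If such an entry exceeds $\varepsilon$, its two vertices are within distance $mr$. In particular, $\operatorname{dist}(x_1,x_L)\le Mr$.

Regard Algorithm 1 as having an infinite independent supply of proposals for each hop, and of copies for each long piece. The whole coarse bridge is generation $0$, and children form the later generations. By Lemma 4(ii),
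$$\mathbb E\sum_{T\text{ in generations }0,\dots,R}|T|\le Ms^{O(1)},\tag{8}$$
where the exponent does not depend on $C_1$ or $C_2$.

### C.2 The schedule

The sampler carries out Algorithm 1 in at most $3R+1$ rounds of readings.

1. Read $x_1$ and $x_L$ at radius $Mr$.
2. For $g=0,\dots,R-1$, treat together all tasks $T$ of generation $g$ with $|T|\ge2$. Draw $N$ proposals for each of the at most $s$ hops, and read them at radius $|T|r$. Run the hops. Then read the resulting vertices $v'$ at the same radius.
3. For $g=R-1,\dots,0$, treat the same tasks again. Read, at radius $|T|r$, the values that the copies returned at the grid times of $T$. Toss the acceptance coins and assemble the output of $T$.

Finally, bisection fills the gaps of the coarse chain.

The sampler *falls back* if any of the following occurs:

- a hop exhausts its $N$ proposals;
- a long piece has $y_{\tau-1}>A$;
- all children from some long piece are rejected;
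- generation $R$ contains a task of length at least $2$;
- one of the checks in Section C.3 fails.

The fallback makes one call with only the endpoints revealed. It then makes one call for each position and value of positive marginal, revealing that value as well. These at most $nL+1$ feasible calls give all transition probabilities of the bridge. The sampler then completes Algorithm 1 without further calls, keeping every draw already made.

### C.3 Exact draws from approximate entries

We suppress the exponents of $S$, which are the relevant time differences, and clip estimated entries to $[0,1]$. The proposals, tests and coins are governed by (2) and the following consequences of (1):
$$\mu_j(v)=\frac{S(a,v)S(v,b)}{S(a,b)},\qquad y_j(v)=K\,\frac{S(a,v)S(u,b)}{S(a,b)S(u,v)},$$
$$Z_j(v)=\sum_{v'}\frac{S(u,v')S(v',v)}{S(u,v)}\big(1+y_j(v)-y_{j-1}(v')\big)_+,$$
$$\frac{\sigma(j,v',v)}{K_*\mu_j(v)}=\frac{S(u,v')S(v',v)S(a,b)}{K_*S(u,b)S(a,v)}\,e^{-y_{j-1}(v')}\big(1-c_j(v',v)\big).$$
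Proposals use only the rows of $a$ and $b$. In tests and coins, every entry has an index among $a,b,u,v$. These vertices have already been read, so by symmetry all needed entries are known to within $\varepsilon$.

Call the following entries *guards*:

- $S(a,b)$ for each task;
- $S(a,v)$ and $S(v,b)$ for each vertex $v$ that the task draws, whether as a proposal or as the result of a test;
- $S(u,v)$ for each grid value $v$ on a copy that starts at $u$.

The sampler checks that every guard has estimate at least $2\delta$. This certifies that its true value is at least $\delta$.

We claim that each probability in a proposal, test or coin can then be computed to within $\delta^2$. Recall that $\delta\le n^{-20}$. The only denominators that may be smaller than $\delta$ are $S(u,v)$ and $S(u,v')$.

If the estimate of $S(u,v)$ in a test is below $\delta^5$, the test passes with probability at most $S(u,v)/\delta^2\le2\delta^3$. We estimate this probability by zero. In all other cases, $S(u,v)\ge\delta^5/2$ and $y_j(v)\le\delta^{-7}$.

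Next, discard every $v'$ whose estimate of $S(u,v')$ is below $\delta^{20}$. These vertices have total test probability at most $2n\delta^{18}$. They contribute at most $8n\delta^8$ to $Z_j\ge1$.

All remaining denominators are at least $\delta^{20}/2$. The functions $e^{-y}$ (for $y\ge0$), $(1+d)_+$ and $(1+d)_+e^{-d}$ are Lipschitz. Sums have at most $n$ terms, and a weight is a product of at most $s$ factors in $[0,1]$. So errors in the entries are amplified by at most $\delta^{-O(1)}$. A large constant $C_1$ proves the claim.

To draw from a law $p$ with such an estimate $\hat p$, put $\underline p=(\hat p-\delta^2)_+\le p$. Output each outcome $x$ with probability $\underline p(x)$. With the remaining probability, which is at most $2(n+1)\delta^2\le\delta$, declare a failed check. In that case fall back, compute $p$, and draw from the normalized residual $p-\underline p$.

Every draw therefore has, given the past, exactly the law prescribed by Algorithm 1. By Lemma 3 and the exactness of bisection, the output law is $\nu$.

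### C.4 The fallback is rare

Call a task *bad* if it has one of the following defects. The probabilities are for Algorithm 1, conditional on the task's endpoints.

- Some hop needs more than $N$ proposals. By Lemma 3, this has probability at most $se^{-A}$.
- Some long piece has $y_{\tau-1}>A$. By (3), this has probability at most $s^2e^{-A}$.
- Some long piece with $y_{\tau-1}\le A$ has all its children rejected. By Lemma 3, this has probability at most $se^{-A}$.
- Two points $u,v$ of its output have $S(u,v)<e^{-A}S(a,b)$. For fixed times and values, the probability is $S(a,u)S(u,v)S(v,b)/S(a,b)<e^{-A}$. The total is at most $L^2n^2e^{-A}$.
- One of its $sN$ proposals has $\min\{S(a,v),S(v,b)\}<e^{-A}S(a,b)$. This has probability at most $sNne^{-A}$.

Each task uses fresh randomness. By (8), the probability that some task before generation $R$ is bad is at most $n^{-12+o(1)}$.

Suppose no such task is bad. By induction, tasks of generation $g\le R$ have $S(a,b)\ge\eta e^{-Ag}/\sqrt n$. So all guards are at least $3\delta$ and pass their checks.

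A task of length at least $2$ has $\Phi\ge1$, and the root has $\Phi\le M^2\sqrt n$. By Lemma 4(i), generation $R$ contains such a task with probability at most $(3/s)^RM^2\sqrt n\le n^{-15}$.

Finally, the expected number of draws before a fallback is at most $n^{2+o(1)}$, and each uses the residual with probability at most $\delta$. Altogether, the fallback has probability at most $n^{-10}$. It adds $o(1)$ expected calls.

### C.5 Packing readings into calls

Build a weighted tree on the drawn vertices, with one node for each draw and with root $x_1$. Join $x_L$ to the root with weight $Mr$. Join each vertex drawn by a task $T$ to the left endpoint of $T$ with weight $|T|r$.

By the guards, each weight is at least the graph distance between its two ends. The weighted depth is at most $D=(R+1)Mr$. By (7), $D\le L/20$ for large $C_2$. Every vertex that must be read is a node of the tree.

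For one round, traverse the current tree depth first. Turn each traversed edge into a gap whose length is its weight, and insert the two windows for each requested reading. This gives a sequence of revealed vertices in which every gap is at least the graph distance between its ends.

Each edge or reading has length at most $5D\le L/4$. So the sequence can be cut, without splitting any of them, into portions of length at most $L/2$, all but the last of length at least $L/4$. For each portion make one call, with $x_1$ at position $1$, the portion starting at position $1+D$, and $x_L$ at position $L$. The last gap is at least $2D$, so the context is feasible.

It remains to bound the length of the sequence. A task $T$ contributes $O(sN)$ edges and Step 2 readings, each of length $O(|T|r)$. In Step 3, a copy $T'$ with parent $T$ requests at most $s$ readings, each of radius $|T|r\le2s|T'|r$. So the length is $O(rsN\sum_T|T|)$. By (7) and (8), its expectation is at most $L$ for large $C_2$.

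Each round therefore costs at most five calls in expectation. The total expected cost is
$$O(R)+\lceil\log_2\ell\rceil=O\big(\sqrt{\log n\log\log n}+\log\log(1/\eta)\big).\qquad∎$$

**Weighted graphs.** The unconditional statement extends to every reversible kernel with positive diagonal, given a lower bound $\pi_{\min}>0$ on its reversing distribution. The cost increases by $O(\log\log(3/\pi_{\min}))$. Two changes are needed.

First, replace $\eta/\sqrt n$ by $\eta\sqrt{\pi_{\min}}$. Second, recover $\kappa$ in (5) from any one known ratio $f_{i+1}(w)/f_i(w)$ with $\operatorname{dist}(v,w)\le i\le\rho$. For $x_1$, the call that draws $x_L$ gives $P(x_1,x_1)$. For another vertex, its first reading uses the ratio at its parent in the tree, which is known once all radii in Section C.2 are doubled. Later readings use $S(v,v)$. When $L\ge10n^2$, take $x_1$ as the parent of every other vertex.

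## D Proof of Theorem 2

Let $h=\lfloor c'\min\{\log L,\sqrt{\log(n/L)}\}\rfloor$ for a small constant $c'$. We may assume $h\ge2$. Put
$$Q=hL,\qquad q=6000h4^h,\qquad b_h=Q(q+1),\qquad b_j=q^2+q\ \ (j<h).$$
Then $D_h$ has at most $L2^{O(h^2)}\le n$ vertices, and $L\ge100\cdot4^h$. Pad it with isolated vertices and start the walk at a pole. The *height* of a vertex is its distance from that pole. Make the heights of all labels public, and assign labels uniformly at random within each height.

A sequence *crosses* a branch if it contains a walk between the two poles of the branch through its interior. Branches of level $h$ are called *top* branches.

**The true walk crosses many top branches.** Every vertex of $D_h$ other than the two poles has equally many neighbors above and below. So the height is a simple random walk on $\{0,\dots,2^h\}$ with holding probabilities at most $1/2$. A passage between the poles takes at most $2\cdot4^h$ steps in expectation.

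Let $m=\lfloor(L-1)/(40\cdot4^h)\rfloor\ge L/(100\cdot4^h)$. The first $m$ passages finish in time with probability at least $0.95$. By symmetry, they cross independent uniform top branches. More than $m/2$ of these are repeats with probability at most $m/b_h\le0.05$. Hence the walk crosses at least $m/2$ distinct top branches with probability at least $0.9$.

**What a sampler knows.** Fix a deterministic sampler with at most $h-2$ calls, and count its output as one more round. A vertex is *touched* when it appears in a round. A branch is touched when one of its interior vertices is. There are at most $Q$ touches.

After each round, disclose for every touched branch the label of its midpoint and the label sets of its two halves. A *cell* is the union of the interiors of the untouched parallel branches in one copy of some $D_j$, where that copy is the whole graph or a half of a touched branch.

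Touched vertices lie outside all cells. Automorphisms that fix everything outside a cell act transitively on each height of the cell. So the oracle's answers are constant on each height of each cell, and the disclosed data determine them. By induction on rounds, given the past, the labels are uniform within each height of each cell.

A *collision* is a pair of distinct vertices that are touched in the same round and lie in a branch untouched before that round. Such a pair lies in one of the parallel branches of one cell. Given the past, two labels in a cell with $b$ branches collide with probability at most $1/b$.

**Every crossed top branch contains a collision.** Suppose not. A crossed branch of level $j\ge2$ contains a crossed branch of level $j-1$ in each half. In the round when it is first touched, only one of its interior vertices is touched. So one of these two smaller branches is first touched strictly later. Descending from level $h$ to level $1$ gives $h$ distinct rounds, but there are at most $h-1$.

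**Collisions are rare.** The expected number of collisions in previously untouched top branches is at most $Q^2/(b_h-Q)=Q/q$.

Call a top branch *heavy* once it has received more than $q$ touches, counting the current round. At most $Q/q$ become heavy. For a previously touched top branch, the label set is known, so the past determines whether it is heavy in the current round. If it is not, each touch in it has at most $q$ partners, and each of its cells has at least $q^2$ branches. This accounts for at most $Q/q$ further collisions in expectation.

The output therefore crosses at most $3Q/q$ top branches in expectation. It crosses at least $m/2$ with probability at most $6Q/(qm)\le0.1$. By averaging, the same holds for randomized samplers.

A sampler with TV error at most $1/2$ crosses at least $m/2$ top branches with probability at least $0.4$. So it makes at least $h-1$ calls with probability at least $0.3$, on average over labelings. ∎

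## E Proof of Theorem 3

Draw the target as in Definition 2, and let $R=\lceil wh/2\rceil-1$. A *strategy* is a deterministic rule that submits $R$ contexts, the last of which reveals every position. It *survives* if all of them are feasible.

**One segment.** We show that every strategy on one segment fails with probability at least $\phi=\frac12\,16^{-h}w^{-2}$.

Run the strategy with all answers uniform. Color each position by the index of the first context that reveals it. The true answers are uniform until a context meets $H$. Suppose the smallest color in $H$ occurs twice in $H$. Since the bits $z_i$ are independent of $H$, that context is then infeasible with probability at least $1/2$.

Process the colors in increasing order while maintaining an interval $I$ of blocks, initially the whole segment.

- If the current color occurs at least twice in $I$, stop.
- Otherwise mark its position in $I$, if there is one.
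- If that position's block now has more than $w/2$ marks, delete the block and replace $I$ by the longer remaining side.

There are at most $R$ marks, hence fewer than $h$ deletions. So $I$ never becomes empty. Between steps, each of its blocks has at most $w/2$ marks. The process must stop, since otherwise every position of the final $I$ would be marked.

At the stop, two positions of $I$ share a color, and every position of $I$ with a smaller color is marked. Let $m_B$ be the number of marks in block $B$. The hidden interval equals $I$ with probability at least $4^{-h}$. So $H$ lies in $I$, contains both positions and avoids all marks with probability at least
$$4^{-h}w^{-2}\prod_{B\in I}(1-m_B/w)^2\ge4^{-h}w^{-2}16^{-R/w}\ge16^{-h}w^{-2}.$$
Here we used $1-x\ge4^{-x}$ on $[0,1/2]$. This proves the claim.

**Many segments.** A context is feasible exactly when its restrictions to the segments, and to the remaining positions, are feasible. In that case, the answer on a segment depends only on that segment's restriction and hidden data. So the hidden data of different segments remain independent given any feasible transcript.

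By backward induction on the number of remaining contexts, the optimal survival probability is the product of the optimal probabilities for the segments. Indeed, at each step the expectation factors over segments, and the restrictions can be optimized separately. Every strategy therefore survives with probability at most
$$(1-\phi)^{\lfloor L/(w2^h)\rfloor}\le\exp\Big(-\frac L{4w^32^{5h}}\Big)\le\exp(-L^{0.3}/4).$$

**Infeasible calls.** Consider a deterministic sampler with at most $R-1$ calls. For each set $E\subseteq[R-1]$, define a strategy that simulates the sampler and skips the calls in $E$, pretending that they returned $\bot$. It pads with empty contexts and submits the sampler's output last.

If the sampler's output is in the support, then the strategy for its actual set of infeasible calls survives. So this event has probability at most $2^R\exp(-L^{0.3}/4)=o(1)$, because $R\le L^{0.2}\log L$. By averaging, the same bound holds for randomized samplers.

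A sampler that succeeds with probability at least $1/2$ must therefore make at least $R$ calls with probability at least $1/2-o(1)$, on average over targets. Since $R=\Omega(k\log L)$, the theorem follows. ∎
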